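# Dimension Four Is the Limit for Local Incomplete LU Preconditioning of Well-Conditioned Real Matrices on Periodic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of Lukšan and Vlček for trust region methods based on GMRES and smoothed CGS assumes that $\|I-AC^{-1}\|\le\nu<1$, where $C$ is typically an incomplete LU decomposition of $A$. We determine how far this hypothesis can be met. We consider matrices on a periodic $d$-dimensional grid with a bounded number of unknowns per site, a bounded stencil and a bounded condition number. The triangular factors must be local, that is, couple only sites at a bounded distance. Their ordering, pivoting and numerical values are arbitrary. For real matrices, such factors always exist, with $\nu$ independent of the grid size, if and only if $d\le4$. For complex matrices the condition is $d\le2$. The existence proof is not constructive. In dimension five we exhibit a real matrix of order $n$, with condition number at most 9 and at most 21 nonzeros per row, whose factors must reach across a fixed fraction of the grid. For this matrix and any ordering of the sites, block ILU($\ell$) attains a fixed $\nu<1$ only with a pattern of $\Omega(n^{8/5})$ entries, the order of a complete factorization by nested dissection.

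**Keywords**

Nonlinear equations, trust region methods, incomplete LU decomposition, level of fill, lower bounds, winding number, K-theory

**AMS classification.** 65F08, 65F50, 65H10

## 1 Introduction

Let $f(x)=0$ be a large sparse system of $n$ equations. The trust region methods of Lukšan and Vlček (Ref.1) obtain each step by applying GMRES or smoothed CGS to $As+f=0$, where $A$ approximates the Jacobian matrix. For a preconditioner $C$, the matrix $B=AC^{-1}$ is called well-preconditioned if

$$\|I-B\|\le\nu<1. \tag{1.1}$$

The analysis in Ref.1 uses (1.1) through its consequence

$$|f^*Bf|\ge\eta\|f\|\|Bf\|,\qquad \eta>0. \tag{1.2}$$

Its authors leave (1.1) as a hypothesis and report that incomplete LU decomposition often satisfies it for problems with band structure. Their other assumptions already bound the Jacobian matrix and its inverse. We ask whether such bounds, together with a grid structure, imply that some incomplete decomposition satisfies (1.1).

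Let $\mathbb Z_N^d$ be the periodic grid with the $\ell_1$ distance. A *grid matrix* is a matrix whose rows and columns are assigned to sites of this grid. Its *range* is the largest distance between the row and the column of a nonzero entry. We consider square grid matrices under the following assumptions.

**G1:** Each site carries between 1 and $b$ rows and between 1 and $b$ columns.

**G2:** The range of $A$ is at most $w$.

**G3:** $\|A\|\le\kappa$ and $\|A^{-1}\|\le\kappa$.

Band matrices correspond to $d=1$. No symmetry, definiteness or translation invariance is assumed.

**Definition 1** *A product $C=LU$ is an $r$-local factorization for $A$ if the following conditions hold.*

*L1: The rows of $L$ and the columns of $U$ are indexed as those of $A$. The $n$ intermediate indices (pivots) are assigned to arbitrary sites.*

*L2: For some orderings of the rows, pivots and columns, $L$ is lower triangular and $U$ is upper triangular, with nonzero diagonals.*

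*L3: Both $L$ and $U$ have range at most $r$.*

For example, ILU($\ell$) is $(2\ell+2)w$-local after any row and column permutations that put nonzero entries of $A$ on the diagonal. Scalings, diagonal shifts and modified variants do not change this.

Our main result is a sharp threshold in the dimension.

- Under G1 - G3, for real matrices with $d\le4$ and complex matrices with $d\le2$, condition (1.1) can be met for every $\nu>0$ by an $r$-local factorization with $r$ independent of $N$ (Theorem 3).
- In every higher dimension there are matrices satisfying G1 - G3 for which (1.1), with a fixed $\nu$, forces $r=\Omega(N)$ (Theorem 1 and Corollary 1).

The lower bound assumes nothing about the size of the entries or the stability of the factors. It concerns the range of the factors. We do not prove a storage bound for arbitrary patterns, such as those produced by threshold dropping.

The existence or quality of incomplete decompositions has been established for special classes, such as M-matrices and graph Laplacians (Refs.2-3). Failures of particular algorithms are analysed in Refs.4-5. The decay of LU factors is proved in Ref.6, assuming that a suitably bounded factorization exists. Recent bounds for $\|I-B\|$ in Ref.7 depend on the discarded entries and on the computed growth factors. We know of no earlier existence theorem under G1 - G3 alone, and of no lower bound on the range that covers all orderings and all numerical values.

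The topological tools are borrowed from mathematical physics. Our example is the Wilson-Dirac matrix, whose winding number is known (Ref.8). The dimensions 3 and 5 appear in Kitaev's classification of lattice Hamiltonians (Ref.9; see Ref.10 for the nonperiodic case). Lemma 4 below is a finite-grid form of results on localized bases (Refs.10-11), and a related obstruction to strictly local bases is given in Ref.12. Our contribution is the link with triangular factorization, in both directions.

Section 2 proves the lower bound on the range. Section 3 extends it to polynomial acceleration and to the fill of block ILU($\ell$). Section 4 proves the existence theorem, and Section 5 returns to trust region methods.

Remark to the notation: Norms are Euclidean or spectral, $M^*$ is the conjugate transpose of $M$, and $\mathrm i$ is the imaginary unit.

## 2 An obstruction to local factorization

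We first construct the example. We need Hermitian matrices $\gamma_1,\dots,\gamma_d$, with one nonzero entry in each row, such that

$$\gamma_j^2=I,\qquad \gamma_j\gamma_k=-\gamma_k\gamma_j\ \ (j\ne k),\qquad \operatorname{tr}(\gamma_1\cdots\gamma_d)\neq0. \tag{2.1}$$

Let

$$X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad Y=XZ.$$

For $d=3$ we take the complex matrices $X$, $Z$, $\mathrm iY$, whose product is $-\mathrm iI$. For $d=5$ we take the real matrices

$$X\otimes I\otimes I,\quad Z\otimes I\otimes I,\quad Y\otimes Y\otimes X,\quad Y\otimes Y\otimes Z,\quad Y\otimes I\otimes Y,$$

whose product is $I$. If $\gamma_1,\dots,\gamma_5$ are these five matrices and $\gamma'_1,\dots,\gamma'_d$ is a real system with $d$ odd, then $\gamma_j\otimes I$ $(j\le4)$ and $\gamma_5\otimes\gamma_k'$ $(k\le d)$ form a real system for $d+4$.

In Sections 2 and 3, either $d=3$ and the matrices are complex, or $d\in\{5,9,13,\dots\}$ and they are real. With the shifts $(S_ju)(x)=u(x+e_j)$ and $N\ge3$, we set

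$$A=(d-1)I-\frac12\sum_{j=1}^d\left[S_j\otimes(I-\gamma_j)+S_j^{-1}\otimes(I+\gamma_j)\right]. \tag{2.2}$$

This matrix has range 1 and at most $4d+1$ nonzeros per row. Its symbol is

$$a(\xi)=y_0I+\mathrm i\sum_{j=1}^dy_j\gamma_j,\qquad y_0=d-1-\sum_{j=1}^d\cos\xi_j,\qquad y_j=\sin\xi_j .$$

With $u_j=1-\cos\xi_j\in[0,2]$ we obtain

$$a^*a=\|y\|^2I,\qquad \|y\|^2=1+\sum_{j\ne k}u_ju_k\in[1,(2d-1)^2].$$

Hence the singular values of $A$ lie in $[1,\kappa]$, where $\kappa=2d-1$.

Let $M$ be a grid matrix of range less than $N/2$. For a nonzero entry $M_{jk}$, let $\delta_{jk}\in\mathbb Z^d$ be the shortest vector from the site of row $j$ to the site of column $k$. For $\xi\in\mathcal T^d=(\mathbb R/2\pi\mathbb Z)^d$ we define the *twisted matrix* $M(\xi)$ by

$$M(\xi)_{jk}=M_{jk}\exp(\mathrm i\,\xi^T\delta_{jk}).$$

Twisting commutes with sums and adjoints. It commutes with a product if the ranges of the factors add up to less than $N/2$. If $\xi\in(2\pi/N)\mathbb Z^d$, then $M(\xi)$ arises from $M$ by unitary diagonal scalings, so that $\|M(\xi)\|=\|M\|$.

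**Lemma 1** *If $M$ has range at most $R<N/2$, then for all $\xi$*

$$\|M(\xi)\|\le\|M\|/\cos(\pi R/N).$$

**Proof** Let $\|M(\xi)\|$ attain its maximum $\mu$ at $\xi^0$, and let $u$, $v$ be unit vectors with $u^*M(\xi^0)v=\mu$. Choose $\xi^1\in(2\pi/N)\mathbb Z^d$ with $\|\xi^1-\xi^0\|_\infty\le\pi/N$. The function

$$g(t)=\operatorname{Re}\,u^*M(\xi^0+t(\xi^1-\xi^0))v$$

is a real trigonometric sum with frequencies at most $\phi=\pi R/N<\pi/2$, and $|g|\le\mu=g(0)$ on $\mathbb R$. Such a function satisfies the Bernstein-Szegő inequality $(g')^2+\phi^2g^2\le\phi^2\mu^2$ (Ref.13, Section 11.4). Integration gives $\mu\cos\phi\le g(1)\le\|M\|$. □

**Lemma 2** *Let $A$ be given by (2.2) and let $C$ be an $r$-local factorization with $4r<N$. Then $A(\xi)$ and $C(\xi)$ are nonsingular for all $\xi$, but they are not homotopic as maps $\mathcal T^d\to GL_n(\mathbb C)$.*

**Proof** For a smooth map $g:\mathcal T^d\to GL_n(\mathbb C)$ let

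$$W(g)=\int_{\mathcal T^d}\operatorname{tr}\,(g^{-1}\mathrm dg)^d .$$

The integrand is the pullback of a closed bi-invariant form $\omega$. Thus $W$ is a homotopy invariant, is additive under direct sums, and is unchanged by constant nonsingular factors.

(a) We have $C(\xi)=L(\xi)U(\xi)$. In the orderings of L2, both factors are triangular with nonzero diagonals for every $\xi$. Shrinking their off-diagonal entries to zero deforms $C(\xi)$, through nonsingular matrices, to a diagonal matrix $D(\xi)$, up to constant permutations. The matrix $D^{-1}\mathrm dD$ is a diagonal matrix of 1-forms, so its square vanishes. Hence $W(C(\cdot))=0$.

(b) The discrete Fourier transform, which does not depend on $\xi$, reduces $A(\xi)$ to $\bigoplus_{k\in\mathbb Z_N^d}a(\xi+2\pi k/N)$. Therefore $A(\xi)$ is nonsingular and $W(A(\cdot))=N^dW(a)$.

The symbol $a$ is homotopic to the composition of $\xi\mapsto y/\|y\|\in S^d$ with the map $h(y)=y_0I+\mathrm i\sum_jy_j\gamma_j$ on the sphere. The first map has degree $\pm1$, since $\xi=0$ is the only preimage of $(-1,0,\dots,0)$ and is a regular point.

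By (2.1), the transformation $h\mapsto e^{\mathrm it\gamma_j}he^{\mathrm it\gamma_j}$ rotates $y$ in the plane $(y_0,y_j)$. These rotations generate $SO(d+1)$, so the pullback of $\omega$ by $h$ is a constant multiple of the volume form. At $(1,0,\dots,0)$ it equals

$$\mathrm i^d\,d!\,\operatorname{tr}(\gamma_1\cdots\gamma_d)\,\mathrm dy_1\wedge\dots\wedge\mathrm dy_d\ne0 .$$

Hence $W(a)\neq0$. □

**Theorem 1** *Let $A$ be given by (2.2), let $C$ be an $r$-local factorization with $1\le r<N/8$, and let $B=AC^{-1}$. Then*

$$\|I-B\|^2\ge1-\kappa^2\tan^2(2\pi r/N). \tag{2.3}$$

*Moreover, there is a vector $f\ne0$ such that*

$$|f^*Bf|\le\kappa\tan(2\pi r/N)\,\|f\|\|Bf\|. \tag{2.4}$$

**Proof** (a) We may assume that $\nu=\|I-B\|<1$. Set $\mu=1-\nu^2$. The inequalities $\|Cx-Ax\|\le\nu\|Cx\|$ say that

$$\mu C^*C-C^*A-A^*C+A^*A\preceq0.$$

Multiplying by $\mu$ and rearranging, we get $(A-\mu C)^*(A-\mu C)\preceq\nu^2A^*A$. Therefore the matrix

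$$H=A^*A-(A-\mu C)^*(A-\mu C)$$

satisfies $\mu I\preceq H\preceq\kappa^2I$. Its range is at most $4r$. Lemma 1, applied to $H-\frac12(\kappa^2+\mu)I$, gives

$$H(\xi)\succeq\frac12\left(\kappa^2+\mu-\frac{\kappa^2-\mu}{\cos(4\pi r/N)}\right)I .$$

If $\mu>\kappa^2\tan^2(2\pi r/N)$, the right-hand side is positive definite. Then $\|(A(\xi)-\mu C(\xi))x\|<\|A(\xi)x\|$ for all $\xi$ and all $x\ne0$. The segment from $A(\xi)$ to $\mu C(\xi)$ therefore consists of nonsingular matrices, contrary to Lemma 2. This proves (2.3).

(b) A nonzero multiple of $C$ is again $r$-local, so (2.3) holds for $\tau B$ with any scalar $\tau$. Every real or complex square matrix satisfies

$$\max_{\|f\|=1}\min_\tau\|f-\tau Bf\|=\min_\tau\|I-\tau B\|$$

over its own field (Refs.14-15). For a unit vector $f$ we have $\min_\tau\|f-\tau Bf\|^2=1-|f^*Bf|^2/\|Bf\|^2$, which gives (2.4). □

**Corollary 1** *In every dimension $d'\ge5$ there are real matrices, and in every dimension $d'\ge3$ there are complex matrices, which satisfy G1 - G3 with constants independent of $N$ and for which (1.1), with a fixed $\nu$, implies $r=\Omega(N)$.*

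**Proof** Apply (2.2), with $d=5$ or $d=3$, in the first $d$ coordinates. Forgetting the other coordinates does not increase any range, and it turns the matrix into a direct sum of copies of $A$ on the same sites. This multiplies $W(A(\cdot))$ by the number of copies, so the proofs of Lemma 2 and Theorem 1 apply unchanged. □

The order $N$ is optimal, since every complete factorization has range $O(N)$.

## 3 Polynomial acceleration and level of fill

A Krylov method can succeed even when (1.1) fails. The next theorem shows that, as long as $B$ is well-conditioned, the obstruction also excludes all residual polynomials of low degree.

**Theorem 2** *For every $K\ge1$ there is $c=c(d,K)>0$ with the following property. Let $A$ be given by (2.2), let $C$ be an $r$-local factorization with $r\ge1$, and let $B=AC^{-1}$ satisfy $\|B\|\|B^{-1}\|\le K$. Then*

$$\|p(B)\|\ge1/2$$

*for every polynomial $p$ with $p(0)=1$ and degree $m\le cN/r$.*

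**Proof** Suppose that $\|p(B)\|<1/2$. Then $m\geq1$, so that $r/N\le c$.

(a) We scale $C$, and the argument of $p$, so that $\|B^{-1}\|=1$. Then $\|C\|\le\kappa$ and $\|C^{-1}\|\le K$. If $\lambda$ is a root of $p$ with $|\lambda|\le1/2$, all singular values of $I-B/\lambda$ are at least 1. Removing this factor from $p$ does not increase $\|p(B)\|$. We may therefore assume that there is no such root, so that for every square matrix $M$

$$\|p(M)\|\le(1+2\|M\|)^m. \tag{3.1}$$

(b) Let $E=I-C^*C/\kappa^2$ and $q=1-(\kappa K)^{-2}$. Then $\|E\|\le q<1$, and $E$ has range at most $4r$. If $c$ is small, Lemma 1 gives $\|E(\xi)\|\le q^{1/2}$ and $\|C(\xi)\|\le2\kappa$. For complex $|t|\le q^{-1/4}$ define

$$B_t(\xi)=\kappa^{-2}A(\xi)\,(I-tE(\xi))^{-1}C(\xi)^* .$$

Then $\|B_t(\xi)\|\le K_1=2/(1-q^{1/4})$ and $B_1(\xi)=A(\xi)C(\xi)^{-1}$. Write $p(B_t(\xi))=\sum_jt^jG_j(\xi)$. Cauchy's estimate and (3.1) give

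$$\|G_j(\xi)\|\le(1+2K_1)^mq^{j/4}.$$

Hence there is an integer $c_1=c_1(d,K)$ such that $G(\xi)=\sum_{j\le c_1m}G_j(\xi)$ satisfies

$$\|p(B_1(\xi))-G(\xi)\|\le1/20\qquad\text{for all }\xi .$$

Each term of $G$ is a product of at most $m$ factors $A$, $m$ factors $C^*$ and $c_1m$ factors $E$. Their ranges add up to at most $(3+4c_1)rm$, which is at most $N/6$ if $c$ is small. Thus $G(\xi)$ is the twist of $G(0)$, and Lemma 1 gives

$$\|p(B_1(\xi))\|\le\frac{1/2+1/20}{\cos(\pi/6)}+\frac1{20}<1 .$$

(c) All eigenvalues of $B_1(\xi)$ therefore lie in $\Omega=\{z:|p(z)|<1\}$. This set does not contain 0, and its components are simply connected by the maximum principle. So the logarithm has an analytic branch on $\Omega$. The matrices $\exp(s\log B_1(\xi))\,C(\xi)$, $0\le s\le1$, form a homotopy from $C(\xi)$ to $A(\xi)$, contrary to Lemma 2. □

Theorem 2 bounds the norm of the residual polynomial. A standard argument turns it into a bound for a single right-hand side of a larger system.

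**Corollary 2** *Let the assumptions of Theorem 2 hold with real $A$ and $C$, and let $1\le m\le cN/r$. Let $\hat B$ be the direct sum of $m+1$ copies of $B$. Then there is a unit vector $f$ such that $\|p(\hat B)f\|\ge1/2$ for every real polynomial $p$ of degree at most $m$ with $p(0)=1$.*

**Proof** Let $p_0$ minimize the convex function $\max_{\|v\|=1}\|p(B)v\|^2$ of the $m$ free coefficients of $p$. Then zero is a convex combination of the gradients of $\|p(B)v\|^2$ at $p_0$, taken at maximizing vectors $v$. By Carathéodory's theorem, $m+1$ vectors $v_j$ with weights $\theta_j$ suffice. So $p_0$ also minimizes $\sum_j\theta_j\|p(B)v_j\|^2$, with the same minimum. Take $f=(\sqrt{\theta_j}\,v_j)_j$. □

Neither GMRES nor smoothed CGS can halve this residual within $m$ multiplications by $\hat B$.

We now turn to storage. Let the sites be ordered arbitrarily. The *level-$\ell$ pattern* consists of the diagonal and of all pairs of sites joined by a grid path with at most $\ell+1$ edges whose interior sites precede both ends. This is the block pattern of block ILU($\ell$) (Ref.16). Nonsingular block triangular factors with this pattern give an $(\ell+1)$-local factorization, after the diagonal blocks are factorized with any pivoting.

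The next lemma is a version, for paths of bounded length, of the classical lower bound for complete fill (Ref.17).

**Lemma 3** *There are $c_2,c_3>0$, depending only on $d\ge3$, such that for $s\ge2$, $\ell\ge c_2s$ and every ordering of the box $\{1,\dots,s\}^d$, the level-$\ell$ pattern has at least $c_3s^{2d-2}$ elements.*

**Proof** Set $V=s^d$, $\varepsilon=1/(32d^2)$ and $\rho=ds+s/\varepsilon$. We eliminate the sites one at a time, and take balls in the graph induced by the sites already eliminated.

Suppose that at some time a ball of radius at most $\rho$ has at least $\varepsilon s^{d-1}$ uneliminated neighbours. All pairs of them belong to the pattern of level $2\rho+1$, and the lemma follows. We assume that this never happens and derive a contradiction.

(a) Let $\mu_t$ be the largest size of a ball of radius $ds$ after $t$ eliminations. Then $\mu_0=0$ and $\mu_V=V$. A new ball is covered by the new site and by old balls around the same centre and around the neighbours of the new site. Hence $\mu_{t+1}\le(2d+1)\mu_t+1$. So there is a time $t$ with

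$$V/(8d)\le\mu_t<V/2 .$$

(b) Take a ball of size $\mu_t$ at this time. One of the next $s/\varepsilon$ spheres around its centre has at most $\varepsilon s^{d-1}$ sites. Let $\mathcal B$ be the ball just inside that sphere. Then $|\mathcal B|\ge V/(8d)$, and at most $2\varepsilon s^{d-1}$ sites outside $\mathcal B$ are adjacent to $\mathcal B$.

Join each ordered pair of sites by the path that corrects the coordinates in turn. These paths have length at most $ds$, and each site lies on at most $ds^{d+1}$ of them. So at most $2d\varepsilon V^2$ paths meet the outer boundary of $\mathcal B$. Some $x\in\mathcal B$ is the starting point of at most $16d^2\varepsilon V=V/2$ such paths. All other paths from $x$ stay in $\mathcal B$. Hence $\mu_t\ge V/2$, a contradiction. □

**Corollary 3** *Let $A$ be given by (2.2) and let $\nu<1$ be fixed. If block triangular factors with a level-$\ell$ pattern satisfy (1.1), for some ordering of the sites, then this pattern has $\Omega(n^{2-2/d})$ elements.*

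**Proof** Theorem 1 gives $\ell+1=\Omega(N)$. Apply Lemma 3 to a box of side $s=\Omega(N)$ with $c_2s\le\ell$. Since $n$ is a constant multiple of $N^d$, the assertion follows. □

Complete factorization by nested dissection (Ref.18) has a pattern of size $O\big(\sum_j2^{jd}(N/2^j)^{2d-2}\big)=O(n^{2-2/d})$. Thus the incomplete decomposition saves at most a constant factor. The exponent is $8/5$ for $d=5$, and it tends to 2 along $d=5,9,13,\dots$

## 4 Existence in low dimensions

**Theorem 3** *Let $\mathbb F=\mathbb R$ and $d\le4$, or let $\mathbb F=\mathbb C$ and $d\le2$. For all $b$, $w$, $\kappa$ and $0<\nu<1$ there are numbers $r$ and $\Gamma$, independent of $N$, with the following property. Every matrix $A$ over $\mathbb F$ satisfying G1 - G3 has an $r$-local factorization $C=LU$ over $\mathbb F$ with*

$$\|I-AC^{-1}\|\le\nu .$$

*Moreover, $L$, $U$, $L^{-1}$ and $U^{-1}$ have range at most $r$ and norm at most $\Gamma$.*

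In particular, the factors and their inverses have $O(n)$ nonzeros.

The proof cuts the grid into slabs. The submatrix of a slab may be singular. We repair it by a small perturbation that uses a few rows and columns from outside the slab. The resulting bound on the inverse does not depend on the thickness of the slab, which allows an induction on $d$.

To keep track of uniformity we work with *families*. A family is an indexed collection of grid matrices of one dimension, with arbitrary $N$, whose norms and numbers of rows and columns per site are uniformly bounded. A family is

- *banded* if its ranges are uniformly bounded;
- *band-dominated* if it can be approximated uniformly in norm, to any accuracy, by banded families;
- *invertible* if the inverses exist and are uniformly bounded.

Band-dominated families are closed under sums, products, adjoints, submatrices and uniform limits. By polynomial approximation, they are closed under continuous functions of Hermitian members. Since $M^{-1}=(M^*M)^{-1}M^*$, the inverse of an invertible band-dominated family is band-dominated.

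A *layer* is the set of sites with a given last coordinate. A family is *thin* if each member lives in a bounded number of consecutive layers. Forgetting the last coordinate then changes distances by a bounded amount, so a thin family can be treated as a family of dimension $d-1$.

The restriction on the dimension enters only through the following lemma.

**Lemma 4** *Let $\mathbb F=\mathbb R$ and $e\le3$, or let $\mathbb F=\mathbb C$ and $e\le1$. Let $\Pi$ be a band-dominated family of orthogonal projections over $\mathbb F$ of dimension $e$. Then there is a band-dominated family $V$ over $\mathbb F$ such that*

$$V^*V=I,\qquad VV^*=\Pi\oplus I,$$

*where the last identity matrix acts on additional indices, with a bounded number at each site.*

**Proof** Members with bounded $N$ have bounded order, so any orthonormal basis of the image of $\Pi$ serves for them. It suffices to treat large $N$.

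(a) Consider the band-dominated families, with the same index set and grid sizes as $\Pi$, that have exactly one row and one column per site. They form a $C^*$-algebra over $\mathbb F$. Let $\mathcal Q$ be its quotient by the ideal of families whose norms tend to zero as $N\to\infty$. Let $\mathcal E_0\subset\mathcal Q$ be the image of the diagonal families.

Every banded family is a finite sum $\sum_kD_kS_1^{k_1}\cdots S_e^{k_e}$ with diagonal $D_k$. So $\mathcal Q$ is a quotient of the crossed product $\mathcal E_0\rtimes\mathbb Z^e$. For large $N$, the matrix $D_0$ is the diagonal of this sum, and its norm is at most the norm of the sum. Thus the canonical conditional expectation of the crossed product onto $\mathcal E_0$ factors through $\mathcal Q$. This expectation is faithful, so

$$\mathcal Q=\mathcal E_e,\qquad\text{where }\ \mathcal E_k=\mathcal E_{k-1}\rtimes\mathbb Z .$$

(b) We use three standard facts of operator K-theory (Ref.19, and Ref.20 for real algebras).

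1. K-theory commutes with inductive limits.
2. $K_{-1}(\mathbb R)=K_{-2}(\mathbb R)=K_{-3}(\mathbb R)=0$ and $K_{-1}(\mathbb C)=0$.
3. For any action of $\mathbb Z$ on $\mathcal E$ and any $j$, the Pimsner-Voiculescu sequence $K_j(\mathcal E)\to K_j(\mathcal E\rtimes\mathbb Z)\to K_{j-1}(\mathcal E)$ is exact. Its first map is induced by inclusion.

Diagonal families with finitely many values are dense in $\mathcal E_0$, so $\mathcal E_0$ is an inductive limit of algebras $\mathbb F^m$. Hence $K_0(\mathcal E_0)$ is generated by diagonal families with entries 0 and 1, and $K_j(\mathcal E_0)=0$ whenever $K_j(\mathbb F)=0$.

In the real case, fact 3 and induction on $k$ give $K_{-j}(\mathcal E_k)=0$ for $1\le j\le3-k$. So in both cases $K_{-1}(\mathcal E_k)=0$ for $k<e$. By fact 3 again, the map $K_0(\mathcal E_0)\to K_0(\mathcal Q)$ is onto.

(c) After padding with zeros, $\Pi$ defines a projection in a matrix algebra over $\mathcal Q$. By (b), there are diagonal families $P_1$, $P_2$ with entries 0 and 1 such that $[\Pi]=[P_1]-[P_2]$. After the same identity matrix is adjoined to both, there is a partial isometry over $\mathcal Q$ from $P_1$ to $\Pi\oplus P_2$.

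Lift it to a band-dominated family, and multiply it by $\Pi\oplus P_2$ on the left and by $P_1$ on the right. Delete the padding and the indices at which $P_1$ or $P_2$ vanishes. The resulting family $M$ satisfies $(\Pi\oplus I)M=M$, and

$$\|M^*M-I\|\to0,\qquad\|MM^*-\Pi\oplus I\|\to0\qquad(N\to\infty).$$

When both norms are less than $1/2$, take $V=M(M^*M)^{-1/2}$. □

A *slab* $\mathcal S$ is a set of consecutive layers, and $|\mathcal S|$ is their number. Let $T_{\mathcal S}$ be the submatrix of $A$ formed by the columns in $\mathcal S$ and the rows within distance $w$ of $\mathcal S$. It contains all nonzero entries of these columns.

**Lemma 5** *Let $\mathbb F$ and $d\ge1$ be as in Theorem 3, and let $A$ be a family satisfying G1 - G3. There is $\ell_0$ such that, for all slabs with $\ell_0\le|\mathcal S|\le N-\ell_0$, one can append zero rows to $T_{\mathcal S}$, giving $\hat T_{\mathcal S}$, and choose columns $V_{\mathcal S}$ with $\|V_{\mathcal S}\|\le2$, so that*

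$$[\,\hat T_{\mathcal S},\ V_{\mathcal S}\,]$$

*is a banded invertible family, indexed by the pairs $(A,\mathcal S)$. The additional rows and columns lie in the two end layers of $\mathcal S$.*

**Proof** We omit the index $\mathcal S$.

(a) Since $\|Tu\|\ge\|u\|/\kappa$, the projections $\Pi=I-T(T^*T)^{-1}T^*$ form a band-dominated family. Let $\delta=1/12$, and choose a banded family $G$, of range at most $\rho$, with $\|G-A^{-1}\|\le\delta/\kappa$. If $v$ is supported at distance more than $\rho$ from the complement of $\mathcal S$, then $Gv$ is supported in $\mathcal S$. Hence

$$\|\Pi v\|\le\|v-AGv\|\le\delta\|v\|.$$

For large $\ell_0$, the other rows of $T$ form two groups of $\rho+w$ layers, one at each end of the slab. Let $\chi_-$ and $\chi_+$ be the coordinate projections onto them, and let $\chi=\chi_-+\chi_+$. Then $\|\Pi-\chi\Pi\chi\|\le2\delta$. Since $\Pi$ is band-dominated, we also have $\|\chi_-\Pi\chi_+\|\le\delta$ if $\ell_0$ is large enough. Therefore

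$$H=\chi_-\Pi\chi_-+\chi_+\Pi\chi_+\qquad\text{satisfies}\qquad\|H-\Pi\|\le1/4 .$$

The spectrum of $H$ lies within $1/4$ of $\{0,1\}$. So the spectral projection $\Pi'$ of $H$ for the eigenvalues above $1/2$ is band-dominated, and $\|\Pi'-\Pi\|\le1/2$. It has the form $\Pi_-\oplus0\oplus\Pi_+$ with thin families $\Pi_\pm$.

(b) Apply Lemma 4 to $\Pi_-$ and $\Pi_+$ with $e=d-1$, and place the new indices in the corresponding end layers. We obtain a band-dominated family of isometries $V'$ with $V'V'^*=\Pi'\oplus I$. Append the new rows to $T$ as zero rows.

The projection onto the orthogonal complement of the image of $\hat T$ is $\Pi\oplus I$. It is within $1/2$ of $\Pi'\oplus I$, so the two have equal rank and $[\hat T,V']$ is square. If $z=\hat Tu+V'v$, then

$$\|z\|\ge\|(\Pi\oplus I)V'v\|\ge\|v\|/2,\qquad\|u\|\le\kappa(\|z\|+\|v\|)\le3\kappa\|z\| .$$

Thus $\|[\hat T,V']^{-1}\|\le3\kappa+2$. Any banded family $V$ within $1/(6\kappa+4)$ of $V'$ has the required properties. □

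**Proof of Theorem 3** We prove the following statement by induction on $d$.

*For every family $A$ satisfying G1 - G3 and every $\varepsilon>0$, there are factors satisfying L1 - L2 such that $\|A-LU\|\le\varepsilon$ and $L$, $U$, $L^{-1}$, $U^{-1}$ are banded families.*

The theorem follows by taking the family of all matrices with the given $b$, $w$, $\kappa$, because $\|I-AC^{-1}\|\le\varepsilon\kappa/(1-\varepsilon\kappa)$ for $\varepsilon\kappa<1$.

For $d=0$ the matrices have order at most $b$, and Gaussian elimination with partial pivoting suffices. Let $d\ge1$. We may assume that $\varepsilon\le\min(1,1/(4\kappa))$, and it is enough to reach the accuracy $5\varepsilon$.

(a) Let $h\ge1$ bound the number of additional rows, and of additional columns, per site in Lemma 5. A *gap* consists of five buffers of $2w+1$ layers, alternating with four groups of $h$ layers. Let $g$ be its thickness. A *layout* divides the grid into alternating slabs and gaps, with at least two slabs, each of thickness at least $\ell_0$.

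In each gap, we assign to each adjacent slab the two groups nearest to it. We identify the additional rows at that end of the slab with distinct rows of $A$ in the first group. We identify the additional columns with distinct columns of $A$ in the second group. By G1, this can be done without changing the first $d-1$ coordinates of any site. Sites move by at most $g$, so the families of Lemma 5 remain banded.

Call the rows and columns of all the matrices $[\hat T_{\mathcal S},V_{\mathcal S}]$ *leading*. Because of the buffers, the leading rows of $A$ vanish in the additional columns. So the leading submatrix of $A$ is $\bigoplus_{\mathcal S}[\hat T_{\mathcal S},0]$. All other rows and columns lie in the gaps, and they include all those of the middle buffers.

(b) Replace each zero block in this direct sum by $\varepsilon V_{\mathcal S}$. We obtain a matrix

$$M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},\qquad M_{11}=\bigoplus_{\mathcal S}[\,\hat T_{\mathcal S},\ \varepsilon V_{\mathcal S}\,],$$

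with $\|M-A\|\le2\varepsilon$ and $\|M^{-1}\|\le2\kappa$.

Regard $M$ as a family indexed by $A$ and by *all* layouts. Both $M$ and $M_{11}$ are banded and invertible, since $\varepsilon$ is fixed. So the Schur complement

$$F=M_{22}-M_{21}M_{11}^{-1}M_{12}$$

is band-dominated. Its inverse is a submatrix of $M^{-1}$, so $\|F^{-1}\|\le2\kappa$. Choose a banded family $F'$ with $\|F'-F\|\le\varepsilon$. Then $\|F'^{-1}\|\le4\kappa$, and the range of $F'$ is bounded by a number $\rho$ that does not depend on the layout.

(c) Fix an integer $\ell\ge\max(\ell_0,\rho)$. The members with $N<2(\ell+g)$ form a thin family, to which the induction hypothesis applies directly. For every other member, choose a layout whose slabs have thickness between $\ell$ and $2\ell+g$.

Different gaps are then more than $\rho$ apart. So $F'$ is block diagonal, with one block for each gap, and the blocks are square because $F'$ is nonsingular.

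The diagonal blocks of $M_{11}$ and of $F'$ form thin banded invertible families. Each block contains all rows and columns of at least one layer, so G1 - G3 hold in dimension $d-1$ with new constants. By induction we obtain factorizations $L_1U_1$ and $L_2U_2$ that approximate $M_{11}$ and $F'$ as closely as we wish. We place the pivots of each block in one of its layers, and choose the accuracy so that

$$\|L_1U_1-M_{11}\|\le\varepsilon,\qquad\|L_2U_2-F'\|\le\varepsilon,\qquad\|M_{21}\big((L_1U_1)^{-1}-M_{11}^{-1}\big)M_{12}\|\le\varepsilon .$$

Set

$$L=\begin{bmatrix}L_1&0\\M_{21}U_1^{-1}&L_2\end{bmatrix},\qquad U=\begin{bmatrix}U_1&L_1^{-1}M_{12}\\0&U_2\end{bmatrix}.$$

These factors satisfy L1 - L2. Up to sign, their blocks and the blocks of their inverses are products of boundedly many banded families, so they are banded. The difference $LU-M$ is block diagonal, with blocks of norm at most $\varepsilon$ and $3\varepsilon$. Hence $\|A-LU\|\le5\varepsilon$. □

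## 5 Consequences for trust region methods

We draw four conclusions for the methods of Ref.1.

First, suppose that the Jacobian approximations are real and satisfy G1 - G3 uniformly, with $d\le4$. Then hypothesis (1.1) can always be fulfilled with $O(n)$ storage and bounded triangular solves. If $\nu$ does not exceed the forcing term $\overline\omega$, the vector $-C^{-1}f$ always passes the residual test of Rule 2 in Ref.1, so no Krylov iteration is needed. This is an existence statement. Our proof gives no explicit value of $r$, and the factors need not be those computed by a standard dropping rule.

Second, this conclusion does not extend to all sparse problems. Let $A$ be given by (2.2) with $d=5$. The linear mapping $f(x)=Ax+f_0$, with its exact Jacobian matrix, satisfies all assumptions of Ref.1 on the problem, with singular values in $[1,9]$. Nevertheless, every $r$-local factorization with $1\le r<N/8$ has $1-\nu=O(r^2n^{-2/5})$ in (1.1). For some initial residual it also has $\eta=O(rn^{-1/5})$ in (1.2).

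Third, the difficulty lies in the triangular form and not in the system. Since $\|I-AA^T/81\|\le80/81$, the matrix $A^T/81$ is an approximate inverse of range 1 that satisfies (1.1). It needs the transpose, which the methods of Ref.1 avoid.

Finally, the field matters. The complex matrix (2.2) on a three-dimensional grid has no complex local factorization satisfying (1.1) with $r$ and $\nu$ independent of $N$. By Theorem 3, the equivalent real system of twice the order has a real one.

## References

1. LUKŠAN, L., VLČEK, J., *Inexact Trust Region Methods Based on Preconditioned Iterative Subalgorithms for Large Sparse Systems of Nonlinear Equations,* Technical Report No. V-667, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague, 1996.

2. MEIJERINK, J.A., VAN DER VORST, H.A., *An Iterative Solution Method for Linear Systems of Which the Coefficient Matrix Is a Symmetric M-Matrix,* Mathematics of Computation, Vol. 31, pp. 148-162, 1977.

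3. KYNG, R., SACHDEVA, S., *Approximate Gaussian Elimination for Laplacians: Fast, Sparse, and Simple,* Proceedings of the 57th IEEE Symposium on Foundations of Computer Science, pp. 573-582, 2016.

4. ELMAN, H.C., *A Stability Analysis of Incomplete LU Factorizations,* Mathematics of Computation, Vol. 47, pp. 191-217, 1986.

5. CHOW, E., SAAD, Y., *Experimental Study of ILU Preconditioners for Indefinite Matrices,* Journal of Computational and Applied Mathematics, Vol. 86, pp. 387-414, 1997.

6. KRISHTAL, I., STROHMER, T., WERTZ, T., *Localization of Matrix Factorizations,* Foundations of Computational Mathematics, Vol. 15, pp. 931-951, 2015.

7. SCOTT, J., TŮMA, M., *Backward Error and Scaling in Level-Based ILU(k) and IC(k) Preconditioners,* arXiv:2611.30282, 2026.

8. GOLTERMAN, M.F.L., JANSEN, K., KAPLAN, D.B., *Chern-Simons Currents and Chiral Fermions on the Lattice,* Physics Letters B, Vol. 301, pp. 219-223, 1993.

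9. KITAEV, A., *Periodic Table for Topological Insulators and Superconductors,* AIP Conference Proceedings, Vol. 1134, pp. 22-30, 2009.

10. KUBOTA, Y., *Controlled Topological Phases and Bulk-Edge Correspondence,* Communications in Mathematical Physics, Vol. 349, pp. 493-525, 2017.

11. PANATI, G., *Triviality of Bloch and Bloch-Dirac Bundles,* Annales Henri Poincaré, Vol. 8, pp. 995-1011, 2007.

12. READ, N., *Compactly Supported Wannier Functions and Algebraic K-Theory,* Physical Review B, Vol. 95, 115309, 2017.

13. BOAS, R.P., *Entire Functions,* Academic Press, New York, 1954.

14. GREENBAUM, A., GURVITS, L., *Max-Min Properties of Matrix Factor Norms,* SIAM Journal on Scientific Computing, Vol. 15, pp. 348-358, 1994.

15. JOUBERT, W., *A Robust GMRES-Based Adaptive Polynomial Preconditioning Algorithm for Nonsymmetric Linear Systems,* SIAM Journal on Scientific Computing, Vol. 15, pp. 427-439, 1994.

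16. HYSOM, D., POTHEN, A., *A Scalable Parallel Algorithm for Incomplete Factor Preconditioning,* SIAM Journal on Scientific Computing, Vol. 22, pp. 2194-2215, 2001.

17. HOFFMAN, A.J., MARTIN, M.S., ROSE, D.J., *Complexity Bounds for Regular Finite Difference and Finite Element Grids,* SIAM Journal on Numerical Analysis, Vol. 10, pp. 364-369, 1973.

18. GEORGE, A., *Nested Dissection of a Regular Finite Element Mesh,* SIAM Journal on Numerical Analysis, Vol. 10, pp. 345-363, 1973.

19. PIMSNER, M., VOICULESCU, D., *Exact Sequences for K-Groups and Ext-Groups of Certain Cross-Product C\*-Algebras,* Journal of Operator Theory, Vol. 4, pp. 93-118, 1980.

20. SCHRÖDER, H., *K-Theory for Real C\*-Algebras and Applications,* Pitman Research Notes in Mathematics, Vol. 290, Longman, Harlow, 1993.
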